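# Smooth Data Do Not Break the Curse of Dimensionality Under Convexity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sums-of-squares can optimize over convex functions at rates whose exponent does not degrade with the dimension, provided the *solution* is regular enough. In applications, however, one only controls the *data*. In this paper, we show that smooth data do not suffice, for any algorithm. We study three problems on $[0,1]^d$: least-squares approximation by a convex function, comparison of densities in the convex order, and revenue maximization by a monopolist selling $d$ goods. For every fixed $d\ge 3$, computing their values to a given number of bits from polynomial data is EXP-complete. Under the exponential time hypothesis, reaching accuracy $\varepsilon$ takes time $\varepsilon^{-\Theta(d)}$, however many derivatives of the data are bounded. The proofs rest on an encoding theorem: a single smooth linear functional on the cone of convex functions can simulate an interactive proof. As an application, we obtain a statistical-computational gap for misspecified convex regression.

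**Keywords:** convex functions, shape constraints, smoothness, computational lower bounds

## 1. Introduction

Optimization over the cone of convex functions arises in regression (Seijo and Sen, 2011), in the theory of martingale couplings (Strassen, 1965) and in the design of selling mechanisms (Rochet and Choné, 1998). Most numerical methods discretize the domain. Much work has gone into reducing the number of constraints (Mérigot and Oudet, 2014; Mirebeau, 2016; Senapati and Blanchet, 2026), but the cost of accuracy $\varepsilon$ remains a power of $1/\varepsilon$ whose exponent grows with the dimension $d$.

Kernel sums-of-squares (SoS) offer a way to trade dimension for smoothness (Marteau-Ferey et al., 2020; Rudi et al., 2020). For quadratic optimal transport between $m$-smooth densities, Vacher et al. (2021) obtain a running time of $\tilde O(\varepsilon^{-4})$ once $m\geq 3d$. Muzellec et al. (2021) treat general convexity constraints by representing the Hessian as a PSD-valued kernel SoS. With $n$ sampled constraints, their error is of order $n^{-m/d}$ when the minimizer is $(m+2)$-smooth and its Hessian has such a representation. They apply the method to convex regression, and propose monopolistic games as a further application.

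These two guarantees are of a different nature. In optimal transport, regularity theory turns an assumption on the data into the required assumption on the solution. For general problems under convexity constraints, there is no such implication. This leaves open whether some method, based on sums-of-squares or not, can take advantage of smooth data alone. There is no information-theoretic obstacle, since $m$-smooth data are determined to accuracy $\varepsilon$ by $O(\varepsilon^{-d/m})$ values. Nor is an irregular solution an obstacle in itself: projecting onto PSD-valued functions also destroys smoothness, yet the projection acts pointwise, and its cost can be estimated from $O(\varepsilon^{-2})$ random evaluations.

The closest hardness results do not address this question, because they let the dimension grow with the input. This is the case for recognizing convex polynomials (Ahmadi et al., 2013) and for optimal mechanism design (Daskalakis et al., 2014; Liu et al., 2026). In fixed dimension, the first problem is solvable in polynomial time, and so is the second for an explicitly listed finite distribution.

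**Contributions.** We answer the question in the negative, for convex regression, the convex order and the multi-good monopolist. More precisely:

1. With polynomial data, the three problems are EXP-complete in every fixed dimension $d\geq3$ (Theorem 1 and Proposition 3). This yields an unconditional lower bound $\varepsilon^{-c}$, with $c>0$ independent of the smoothness.
2. Under the exponential time hypothesis, they require time $\varepsilon^{-cd}$ for every order of smoothness (Theorem 2). Plain discretization is therefore optimal up to a constant factor in the exponent.
3. Both results follow from Theorem 6, which encodes systems of linear equations between shifted non-negative functions into one smooth linear functional on convex functions.
4. We derive a statistical-computational gap for learning the best convex predictor (Corollary 7).

On the computational side, we rely on the sum-check protocol (Lund et al., 1992) and on the space-bounded verifiers of Goldwasser et al. (2015). Encoding long computations by translation-invariant constraints goes back to periodic optimization problems (Orlin, 1981). Our planar gadget is related to Maxwell's correspondence between polyhedral surfaces and equilibrium stresses. What is new is the realization of such constraints by smooth data and convexity alone, with a loss of accuracy whose exponent depends neither on $d$ nor on $m$.

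## 2. Background and Setting

### 2.1 Notation

We write $\mathcal X=[0,1]^d$, $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The Euclidean norm is $|\cdot|$. Lipschitz constants and diameters refer to the $\ell_1$ norm, and neighborhoods of boxes to the $\ell_\infty$ norm. The norm $\|g\|_{C^m}$ is the largest sup norm of a partial derivative of order at most $m$.

The integers $d$ and $m$ are always fixed. Constants $C$, degrees of polynomial time bounds and $o(\cdot)$ terms may depend on them.

### 2.2 Three Problems over Convex Functions

For a function $g$ and a probability density $p$ on $\mathcal X$, define

$$
\begin{aligned}
\mathrm{Reg}(g)&=\inf\Big\{\int_{\mathcal X}(f-g)^2 : f\text{ convex}\Big\},\\
\mathrm{Ord}(p)&=\sup\Big\{\int_{\mathcal X} f\,(1-p) : f\text{ convex and 1-Lipschitz}\Big\},\\
\mathrm{Rev}(p)&=\sup\Big\{\int_{\mathcal X}(x\cdot\nabla u-u)\,p : u\text{ convex},\ u(0)=0,\ \nabla u\in[0,1]^d\Big\}.
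\end{aligned}
$$

The first is the population version of convex regression. The second vanishes exactly when there is a martingale coupling from the uniform law to $p$ (Strassen, 1965). The third is the optimal revenue from selling $d$ goods to one additive buyer whose values have density $p$ (Rochet, 1987).

An *instance* consists of a polynomial $g$ or $p$, given by the full list of its rational coefficients, and an accuracy $\varepsilon=2^{-b}$ with $b$ in unary. We denote the bit length of the polynomial by $\mathsf L$. An instance is *$m$-smooth* if the $C^m$ norm of the polynomial is at most $B_{d,m}$. We take $B_{d,m}=1$ for Reg and $B_{d,m}=2$ for Ord. For Rev we take $B_{d,m}=2\|p_0\|_{C^m}$, where $p_0$ is the fixed density of Appendix C.1.

### 2.3 Complexity Theory

We use the time hierarchy theorem and the following two results.

- The exponential time hypothesis (ETH) implies that, for some $c_0>0$, satisfiability of CNF formulas with $v$ variables, at most three literals per clause and at most three occurrences per variable cannot be decided in time $O(2^{c_0v})$ (Impagliazzo et al., 2001). Randomized ETH gives the same conclusion for bounded-error algorithms.
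- Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space (Goldwasser et al., 2015). By repetition, both error probabilities may be taken below $1/8$.

### 2.4 Tame Functions

Let $Q\ge2$. A function $g$ on a box contained in $[-Q,Q]^d$ is *$Q$-tame* if
$$|\partial^\alpha g|\le Q^{|\alpha|+1}(|\alpha|!)^2\quad\text{for all }\alpha,$$
and if it comes with a routine that evaluates it to $b$ bits in time $\mathrm{poly}(Q,b)$. These are quantitative Gevrey classes, and we use their standard properties (see, e.g., Kawamura et al., 2015).

First, a rational polynomial within $2^{-b}$ of $g$ in $C^m$ norm can be computed in time $\mathrm{poly}(Q,b)$. Indeed, by Jackson's theorem, Chebyshev interpolation of degree $D$ has error at most $Q^C\exp(-(D/Q^C)^{1/3})$, and Markov's inequality transfers this decay to derivatives.

Second, the following operations preserve tameness, with $Q$ replaced by $Q^C$: sums of $Q$ terms, products, differentiation, affine or bilinear substitutions with coefficients bounded by $Q$, and integration in one variable between such affine limits. Integrals are evaluated through polynomial approximants.

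All cutoffs below are built from $e^{-1/t}$, take values in $[0,1]$, and are tame.

## 3. The Complexity of Optimizing over Convex Functions

If smoothness could be traded for dimension, there would be algorithms with running time $\varepsilon^{-O(1+d/m)}$ on $m$-smooth instances. We start with an unconditional result, which shows that the exponent cannot tend to zero as $m$ grows.

**Theorem 1 (Hardness in fixed dimension).** *Let $d\geq3$, and consider any of the problems* Reg, Ord *and* Rev.

*(i) Computing the value to accuracy $\varepsilon$ is EXP-hard under polynomial-time reductions. This holds on $m$-smooth instances, for every $m$.*

*(ii) There is an absolute constant $c>0$ such that, for all $m$ and $a$, no deterministic algorithm solves all $m$-smooth instances in time $O(\mathsf L^a\varepsilon^{-c})$.*

Our main result is that the exponent grows linearly with the dimension.

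**Theorem 2 (Curse of dimensionality for smooth data).** *Assume ETH. There is an absolute constant $c>0$ such that, for all $d\ge3$, $m$ and $a$, none of* Reg, Ord *and* Rev *can be solved on all $m$-smooth instances in time*
$$O(\mathsf L^a\,\varepsilon^{-cd}).$$
*Under randomized ETH, the same holds for bounded-error randomized algorithms.*

Proofs in Appendix C.2. The algorithm, the exponent $a$ and the implied constant may depend arbitrarily on $d$ and $m$. In particular, $m$ may be much larger than $d$. The bounds are matched by discretization on a grid.

**Proposition 3 (Upper bound).** *For data of $C^1$ norm at most $B$, with $B\ge 2$, each of the three problems can be solved in time $\mathrm{poly}(\mathsf L)\,(B/\varepsilon)^{c'd}$, where $c'$ is an absolute constant. In particular, all three are solvable in exponential time.*

Proof in Appendix C.3.

## 4. Encoding Computations with Convex Functions

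At resolution $2^{-n}$, a point of $\mathbb R^k$ stores $kn$ bits. We use this space as the memory of a machine, while asking only for accuracy $2^{-O(n)}$. At this accuracy, an integral does not see a single memory content, which occupies a volume $2^{-kn}$. We therefore simulate machines whose memory stays close to uniformly distributed.

### 4.1 Memory Games

A *memory game* has a memory of $k\times\ell$ cells, each holding a digit in $\{0,\dots,q-1\}$. It also has finite sets of actions and of control states, including an initial state $s_0$ and two halting states, acc and rej. Each non-halting state $s$ points to one cell.

In one step, the digit $c$ in that cell is read, and a prover who sees the whole history picks an action $a$. A pair $(s',c')$ is then drawn from a rational distribution $\Pr(\cdot\mid s,c,a)$. The state becomes $s'$ and the cell is overwritten with $c'$. The *size* of the game is $q+\ell$ plus the bit length of its transition table.

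- The game is *rejecting* if, for every initial memory and every prover, it reaches rej with probability at least $1/2$.
- The game is *$(T,\Theta)$-accepting* if, from a uniformly random memory, some prover makes it halt within $T$ steps and reject with probability at most $1/8$, in such a way that at each time each memory content has probability at most $\Theta q^{-k\ell}$.

**Lemma 4 (Hard games).**

*(i) Fix a language decidable in time $2^{O(n)}$. From a word of length $n$, one can construct in polynomial time a game with $k=1$, $q=2$ and $\ell=O(n)$. It is $(2^{O(n)},2^\ell)$-accepting if the word is in the language, and rejecting otherwise.*

*(ii) Fix $k\ge1$. From a formula with $v$ variables as in Section 2.3, one can construct in time $2^{o(v)}$ a list of games with $k$ rows and $q^\ell\le 2^{(4+o(1))v/k}$. If the formula is satisfiable, one of them is $(O(v),1)$-accepting. Otherwise, all are rejecting.*

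Proof in Appendix A.1.

### 4.2 Shift Programs

Let $Z=[-4,4]^k$, and let $\chi$ be a cutoff equal to $1$ on $[-1,1]^k$ and supported in $[-2,2]^k$. A *shift program* of size $N\geq 2$ consists of:

- two matrices $A^-,A^+\in[-1,1]^{N\times N}$;
- shifts $t_e\in\mathbb R^k$ with $\|t_e\|_1\le1/20$, for $e\in[N]$;
- costs $c_e$, for $e\in[N]$, each equal to $\chi$ times a quadratic polynomial with coefficients in $[-1,1]$.

All numbers are rationals of at most $N$ bits. The size can always be increased by padding with zeros. For $\rho^-,\rho^+:\mathbb R^k\to\mathbb R_+^N$, define the violation

$$
\mathcal V(\rho^-,\rho^+)=\int_Z\Big(\|A^-\rho^-(z)\|_1+\|A^+\rho^+(z)\|_1+\sum_e|\rho_e^+(z+t_e)-\rho^-_e(z)|\Big)dz .
$$

The program is *unprofitable* if $\int c\cdot\rho^-\ge-4\,\mathcal V(\rho^-,\rho^+)$ for all continuous non-negative $\rho^\pm$. It is *$\gamma$-profitable* if there are $\sigma^\pm:\mathbb R^k\to\mathbb R^N_+$ with $\|\sigma^\pm_e\|_{C^2}\le1$ and

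$$
A^\pm\sigma^\pm\equiv0,\qquad \sigma_e^+(\cdot+t_e)=\sigma^-_e\quad(e\in[N]),\qquad \int c\cdot\sigma^-\le-\gamma. \tag{1}
$$

**Lemma 5 (From games to shift programs).** *Fix $k$. From a memory game, one can construct a shift program in polynomial time. It is unprofitable if the game is rejecting. If the game is $(T,\Theta)$-accepting, it is $\gamma$-profitable with*
$$\gamma=q^{-5\ell}/(C\,T^{k+3}\Theta).$$

Proof in Appendix A.2. The important point is that the power of $q^{\ell}$ does not depend on $k$.

### 4.3 From Shift Programs to Convexity Constraints

**Theorem 6 (Encoding theorem).** *Let $d=k+2\geq3$. From a shift program of size $N$ and a power of two $\gamma\in[2^{-N},1]$, one can construct in polynomial time an $N^C$-tame function $g$, supported in the interior of $\mathcal X$ and orthogonal to affine functions, such that:*

*(i) if the program is unprofitable, then $\int fg\ge0$ for every convex $f$;*

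*(ii) if it is $\gamma$-profitable, then $\int fg\le-\gamma^{24}N^{-C}$ for some convex 1-Lipschitz $f$.*

Theorem 6 is proved in Appendix B. We sketch the argument here, writing points as $(z,x,y)\in\mathbb R^k\times\mathbb R\times\mathbb R$.

In each plane $z=\text{const}$, a penalty forces $f$ to be nearly affine on the cells of a fixed mesh. The jumps of slope across certain edges are non-negative by convexity, and play the role of the $\rho_e(z)$. The shape of the mesh imposes the linear equations. We use one mesh for $A^-$ and another for $A^+$.

The two meshes are joined by $N$ ribbons. Ribbon $e$ is made of broken lines that move $z$ by $t_e$, and a second penalty forces $f$ to be nearly affine on each of their segments. Convexity then carries the jump of slope from one end of the ribbon to the other.

Both penalties are weighted gaps between $f$ and its averaged tangents. Their densities are smooth across the edges, although the weights do not vanish there. This is why the exponent $24$ does not depend on the smoothness.

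## 5. Application to Convex Regression

Suppose that we observe $n$ i.i.d. pairs $(X_i,Y_i)$, where $X_i$ is uniform on $\mathcal X$, $Y_i\in\{-1,1\}$, and $\mathbb E[Y_i\mid X_i]=g(X_i)$ with $\|g\|_{C^m}\le1$. We do not assume that $g$ is convex. The target is the best convex predictor $f_g$, which is the $L^2$ projection of $g$ onto the closed cone of convex functions.

**Corollary 7 (Statistical-computational gap).** *Let $d\ge3$ and $m\geq1$.*

*(i) Some estimator satisfies $\sup_g\mathbb E\|\hat f-f_g\|_{L^2}=O(n^{-m/(2m+d)})$.*

*(ii) Assume randomized ETH. Suppose that an estimator has error $O(n^{-\alpha})$ in this sense, with $\alpha>0$, and can be trained and evaluated at a point in time $O(n^\beta)$, with $\beta\ge1$. Then $\beta\ge\alpha(cd-2)$, where $c$ is as in Theorem 2.*

*Proof.* For (i), project a rate-optimal estimator of $g$ (Stone, 1982) and use that projections are non-expansive.

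For (ii), note that $\mathrm{Reg}(g)=\|g\|_{L^2}^2-\int f_g\,g$. Given an $m$-smooth polynomial $g$, simulate $n=O(\varepsilon^{-1/\alpha})$ observations, and estimate $\int\hat fg$ from $O(\varepsilon^{-2})$ random evaluations. By the inequalities of Markov and Chebyshev, this gives $\mathrm{Reg}(g)$ within $\varepsilon$ with probability at least $2/3$. The running time is $\mathrm{poly}(\mathsf L,\log(1/\varepsilon))\,\varepsilon^{-2-\beta/\alpha}$, and Theorem 2 applies. ∎

For $m\geq d$, the rate $n^{-1/3}$ is thus attainable in every dimension, but under randomized ETH it costs time $n^{\Omega(d)}$.

## Conclusion and Future Work

We have shown that, under convexity constraints, smoothness of the data removes the statistical curse of dimensionality but, assuming ETH, not the computational one. The regularity assumption on the solution in Muzellec et al. (2021) therefore cannot be replaced by smoothness of the data, even by changing the algorithm.

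We have not optimized the constants, and the best exponent in Theorem 2 is unknown. The planar case $d=2$ remains open. Our monopolist instances have correlated values, and our results do not cover independent ones.

## Appendix A. Games and Shift Programs: Proofs

### A.1 Proof of Lemma 4

**(i)** Pad words of length $n$ to length $2^{O(n)}$, so that the language is in P, and take the verifier of Goldwasser et al. (2015). It uses $O(n)$ bits of memory, including the position of its input head, and $2^{O(n)}$ steps.

Simulate it on one binary tape, which is first erased. The unpadded word is built into the transition table, and the position of the tape head is part of the control state. The bits sent by the prover are the actions. Since coins are public, seeing the verifier's configuration does not help the prover. The bound $\Theta=2^\ell$ holds trivially.

**(ii)** We may assume that $v$ is large. Let $b=\lfloor\frac12\log_2v\rfloor$ and $\ell=\lceil v/(kb)\rceil$. After adding dummy variables, split the variables into $k\ell$ blocks of $b$ bits, with $k\ell b\le2v$. We build one game for each prime $q\in[v^2,2v^2]$. Note that $q^\ell\le2^{(4+o(1))v/k}$.

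Identify the values of a block with $I=\{0,\dots,2^b-1\}\subset\mathbb F_q$. Interpolate the indicator of each clause by a polynomial in at most three block variables, of degree less than $2^b$ in each. The product $\Gamma$ of these polynomials has degree at most $D=3b2^b$ in each variable. Its sum over $I^{k\ell}$ is the number of satisfying assignments modulo $q$.

The game is the sum-check protocol. In round $j\le k\ell$, the action is a polynomial $\pi_j\in\mathbb F_q[X]$ of degree at most $D$. The game rejects unless $\sum_{x\in I}\pi_j(x)$ is non-zero (for $j=1$) or equals $\pi_{j-1}(r_{j-1})$ (for $j>1$). It then writes a uniform $r_j\in\mathbb F_q$ in cell $j$, and keeps $\pi_j(r_j)$ in the control state. Finally, it evaluates $\Gamma(r)$ clause by clause, and accepts if the result is the last stored value.

There are $v^{O(1)}$ states, $q^{D+1}=2^{o(v)}$ actions and $O(v)$ steps.

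Suppose that the sum is zero modulo $q$. Two distinct polynomials of degree at most $D$ agree at a random point with probability at most $D/q$. Hence every prover is accepted with probability at most $k\ell D/q\le6/\sqrt v$, whatever the initial memory.

If the sum is non-zero, the prover who sends the true partial sums is always accepted, and the memory is uniform at all times. To conclude, a positive integer at most $2^{2v}$ has at most $2v$ prime factors, so it is non-zero modulo one of our primes. ∎

### A.2 Proof of Lemma 5

**Step 1: the program.** Put $\beta=1/(20k)$, $\delta=\beta q^{-\ell}$ and $\omega=\delta^2/4$. Let $v_{ij}$ be $\beta q^{-j}$ times the $i$-th basis vector, and represent a memory $w$ by the point $z(w)=\sum_{i,j} w_{ij}v_{ij}$.

We describe a flow on a set of *nodes*. These are the control states and the audit nodes $(i,j,c,h)$, where $(i,j)$ is a cell, $c$ is a digit and $h\in[\ell+1]$. A *move* has an origin node, a cost, and a list of *branches* of the form (target, shift, weight). The moves are as follows.

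1. The source move has no origin. Its cost is $\frac\omega2(4|z|^2-1)\chi$ and its only branch is $(s_0,0,1)$.
2. If $s$ points to $(i,j)$, there is a move from $s$ for each claimed digit $c$ and each action $a$. Its cost is $0$. Its branches are $(s',(c'-c)v_{ij},\Pr(s',c'\mid s,c,a))$ for all $(s',c')$, together with $((i,j,c,1),0,1)$.
3. From acc and from rej there is one move without branches, of cost $0$ and $\omega\chi$ respectively.
4. From $(i,j,c,h)$ with $h\le\ell$, there is a move for each digit $c'$, subject to $c'=c$ if $h=j$. Its cost is $0$ and its only branch is $((i,j,c,h+1),-c'v_{ih},1)$.
5. From $(i,j,c,\ell+1)$ there is one move without branches, of cost $z_i^2\chi$.

Each move $e$ gets an unknown $\rho_e$, with shift $0$ and the cost of the move. Each branch $b=(s_b,t_b,p_b)$ of $e$ gets an unknown $\rho_b$, with shift $t_b$ and cost $0$. The matrix $A^-$ expresses the equations $\rho_b-\rho_e=0$. The matrix $A^+$ expresses conservation at each node $s$:
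$$\sum_{e\text{ from }s}\rho_e-\sum_{b:\,s_b=s}p_b\rho_b=0.$$

**Step 2: rejecting games.** It suffices to find measurable potentials $V_s:\mathbb R^k\to[0,4]$, supported in $[-3,3]^k$, such that for each move $e$ and all $z$,

$$c_e(z)+\sum_{b\text{ of }e}p_bV_{s_b}(z+t_b)\ \ge\ V_{\mathrm{origin}(e)}(z), \tag{2}$$

where the right side is $0$ for the source.

Indeed, multiply (2) by $\rho^-_e(z)\geq0$, integrate, and sum over moves. In the origin terms, replace $\rho_e^-(z)$ by $\rho_e^+(z)$. In the branch terms, replace it by $\rho^-_b(z)$ and then by $\rho_b^+(z+t_b)$. The resulting lower bound for $\int c\cdot\rho^-$ is $\int V\cdot A^+\rho^+$, up to the replacement errors. This term and these errors are together at most $4\mathcal V$ in absolute value.

At the last audit nodes, set $V=z_i^2\chi$. At earlier audit nodes, let $V$ be the minimum of the left side of (2) over the available moves. For $z\in[-\frac12,\frac12]^k$, the value $V_{(i,j,c,1)}(z)$ is then the squared distance from $z_i$ to those points of the grid $\{0,\delta,\dots,(q^\ell-1)\delta\}$ whose $j$-th digit is $c$.

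Let $w(z)$ be the memory obtained by rounding each coordinate of $z$ to a nearest grid point. Let $W_s(w)$ be the infimum, over provers, of the rejection probability from state $s$ and memory $w$. For control states, set $V_s(z)=\omega W_s(w(z))$ on $[-\frac12,\frac12]^k$, and $V_s=0$ elsewhere.

Inequality (2) holds for the source because $W_{s_0}\ge1/2$. It is immediate for moves of types 3 to 5. For type 2, we may assume that $z\in[-\frac12,\frac12]^k$ and $V_{(i,j,c,1)}(z)<\omega$. Then $z_i$ is at distance less than $\delta/2$ from a grid point with $j$-th digit $c$, so the claim is true for $w(z)$. Each point $z+(c'-c)v_{ij}$ lies in $[-\frac12,\frac12]^k$ and rounds to the updated memory. Thus (2) follows from the dynamic programming inequality for $W$.

**Step 3: accepting games.** Let $u$ be an independent random vector whose density $\varsigma$ is a fixed smooth bump rescaled to $[-\delta/(8T),\delta/(8T)]^k$. Run the good prover, representing the memory $w$ by $z(w)+u$. At each step, claim the true digit and launch an audit that subtracts the true digits of the row.

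Let $\sigma_e^-$ be the density of the expected number of uses of move $e$ at position $z$. Copy it to the branches of $e$, and define $\sigma^+$ by shifting. The equations in (1) hold by conservation of flow.

The source costs at most $-0.48\,\omega$, and rejection at most $\omega/8$. Each audit ends with $z_i=u_i$, so the audits cost at most $T(\delta/8T)^2\le\omega/16$. The total cost is at most $-\omega/4$.

Each $\sigma^-_e$ is a combination of disjointly supported translates of $\varsigma$. The coefficients are at most $(T+1)\Theta q^{-k\ell}q^\ell$, because an audit modifies only one row. Since $\|\varsigma\|_{C^2}\le C(Tq^\ell)^{k+2}$, we get $\|\sigma^-_e\|_{C^2}\le CT^{k+3}\Theta q^{3\ell}$. Dividing $\sigma^\pm$ by this bound proves the lemma. ∎

## Appendix B. Proof of Theorem 6

In this appendix, $a\lesssim b$ means $a\le N^Cb$, with $C$ depending only on $d$. We start with two elementary estimates.

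**Lemma 8.** *(a) If $D\ge0$ is convex on the 1-neighborhood $K_1$ of a box $K$, then $D$ is Lipschitz on $K$ with constant $2\int_{K_1}D$.*

*(b) If $D\geq0$ is $L$-Lipschitz on a compact convex planar set $P$ of area at least $1/4$, then for all $h\in(0,1]$,*
$$\sup_PD\le hL\operatorname{diam}P+4h^{-2}\int_PD.$$

*Proof.* (a) Jensen's inequality on unit cubes gives $D\le\int_{K_1}D$ on the $\frac12$-neighborhood of $K$. Convexity then bounds the slopes on $K$. (b) Average $D$ over the image of $P$ under the homothety of ratio $h$ centered at a maximizer. ∎

### B.1 Construction of the Functionals

Set $X=10(N+2)^2$ and $H=(X+2)^2+10$. We work in the box
$$\Omega=[-7,7]^k\times[-X-2,X+2]\times[-2H,2H],$$
with coordinates $(z,x,y)$, and rescale at the end. Let $f$ be convex on a neighborhood of $\Omega$.

Fix a tame probability density $\psi$ supported in $[-\frac14,\frac14]$. For a function $F$ of one or several variables, the *averaged tangent* at a point $o$ is the affine function
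$$\mathsf T_oF(u)=\int\big[F(u')+\nabla F(u')\cdot(u-u')\big]\prod_i\psi(u'_i-o_i)\,du'.$$
This is the averaged Taylor polynomial of Dupont and Scott (1980). It reproduces affine functions, and lies below $F$ when $F$ is convex. After integration by parts, its coefficients are integrals of $F$ against tame functions.

**Meshes.** Fix a sign $\pm$ and consider a plane with coordinates $(x,r)$. Let $\kappa(r)=\sum_{i\ge1}(r-i)_+$. Let $\alpha_e$ be continuous and affine between consecutive integers, with $\alpha_e(i+2)=A^\pm_{ie}$ for $i\in[N]$, and $\alpha_e=0$ at all other integers. With $J=2N+2$, define the *columns* $x=\xi_j(r)$, for $0\le j\le J$, by

$$\xi_0=-\kappa,\qquad \xi_j=4j\ \ (j\text{ odd}),\qquad \xi_{2e}=8e+\alpha_e\ \ (e\in[N]),\qquad \xi_J=4J+\kappa .$$

Consecutive columns are at least $3$ apart. The *cells* are the following convex sets:

- the trapezoids $P_{ij}=\{i\le r\le i+1,\ \xi_j(r)\le x\le\xi_{j+1}(r)\}$, for $i\in\mathbb Z$ and $0\le j<J$, with centers $(4j+2,i+\frac12)$;
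- the left cell $\{x\le\xi_0(r)\}$, with center $(-2,\frac12)$;
- the right cell $\{x\ge\xi_J(r)\}$, with center $(4J+2,\frac12)$.

Each cell $P$ contains the square of side $\frac12$ around its center. We write $\mathsf T_P$ for the averaged tangent at that center.

Let $R=[-X,X]\times[0,N+2]$. Let $\varphi$ be a cutoff equal to $1$ on the 1-neighborhood of $R$ and supported in its 2-neighborhood. Let $\zeta$ be a cutoff equal to $1$ on $[-5,5]^k$ and supported in $[-6,6]^k$. For the slices $F_z^\pm(x,r)=f(z,x,\pm(H+r))$, define

$$
\pi^\pm(z)=\sum_P\int_P\varphi\,(F_z^\pm-\mathsf T_PF_z^\pm),\qquad
\mu^\pm(z)=\int\varphi\,(F^\pm_z-\mathsf T_{P_{00}}F_z^\pm),
$$
$$
\Pi_1(f)=\int\zeta\,(\pi^-+\pi^+),\qquad M_1(f)=\int\zeta\,(\mu^-+\mu^+).
$$

The unknowns of the shift program are read from $f$ as
$$\rho^\pm_e(z)=\partial_x\mathsf T_{P_{0,2e}}F_z^\pm-\partial_x\mathsf T_{P_{0,2e-1}}F_z^\pm .$$
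They are continuous, and they are non-negative because $\partial_xF^\pm_z$ is non-decreasing in $x$. We set $\mathrm{Cost}(f)=\int c\cdot\rho^-$.

**Ribbons.** For $e\in[N]$, define the affine functions
$$\lambda_e(z)=\tfrac12t_e\cdot z-\tfrac14|t_e|^2,\qquad s_e(z,y)=y+\lambda_e(z),\qquad L_e(x)=x^2-(x-8e)^2 .$$
We have $|\lambda_e|\le\frac14$ on $[-8,8]^k$, and $32\le L_e\le H-10$ when $|x-8e|\le2$.

Put $y_e^-(z)=-1-\lambda_e(z)$ and $y_e^+(z)=1-\lambda_e(z+t_e)$. Their difference is constant. Define
$$\Psi_e(z,x,y)=(z+\vartheta t_e,\,x,\,y),$$
where $\vartheta=0$ for $y\le y_e^-(z)$, $\vartheta=1$ for $y\ge y^+_e(z)$, and $\vartheta$ is affine in between. This homeomorphism maps the three regions affinely onto $\{s_e\le-1\}$, $\{s_e\ge1\}$ and $\{|s_e|\le1\}$ respectively. Its Jacobian lies in $[1,2]$.

The hyperplanes $y=-L_e(x)$, $y=y^-_e(z)$, $y=y_e^+(z)$ and $y=L_e(x)$ cut the set $\{z\in[-7,7]^k,\ |x-8e|\le2\}$ into five pieces $E_1,\dots,E_5$. With
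$$(y_1,\dots,y_5)=(-H+1,\,-4,\,0,\,4,\,H-1),$$
the piece $E_i$ contains the layer $|y-y_i|\le\frac12$. The function $G=f\circ\Psi_e$ is convex on each piece. Let $\mathsf T_iG$ be its averaged tangent at $y_i$ *in the variable $y$ only*.

Let $\varphi_e$ be a cutoff equal to $1$ on $[-5,5]^k\times[8e-1,8e+1]\times[-H,H]$ and supported in the 1-neighborhood of this box. Define

$$\Pi_2(f)=\sum_e\sum_{i=1}^5\int_{E_i}(\varphi_e\circ\Psi_e)\,(G-\mathsf T_iG)\,\det D\Psi_e .$$

Finally, let $\Omega_0=[-5,5]^k\times[-X,X]\times[-H,H]$. Let $\Phi$ be a cutoff equal to $1$ on the 1-neighborhood of $\Omega_0$ and supported in its 2-neighborhood. Define $M_2(f)=\int\Phi\,(f-\mathsf T_0f)$, where $\mathsf T_0$ is the $d$-variate averaged tangent at the origin.

**Smoothness of the densities.** The five functionals $\mathrm{Cost},\Pi_1,M_1,\Pi_2,M_2$ are linear and vanish on affine functions. The last four are non-negative on convex functions. We claim that each has an $N^C$-tame density supported in $\Omega$. This is clear for $\mathrm{Cost}$, $M_1$ and $M_2$.

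In $\Pi_1$, the terms $\int_P\varphi F_z^\pm$ add up to $\int\varphi F^\pm_z$, so the edges disappear. The other terms are coefficients of averaged tangents, multiplied by moments of $\varphi$ over polygons.

In $\Pi_2$, the terms containing $G$ add up to $\sum_e\int\varphi_ef$ by a change of variables. In a term containing $\mathsf T_iG$, integrate first in $y$, between limits that are affine in $(z,x)$. What remains is the integral of $G(z,x,y')$ against a tame function supported in $|y'-y_i|\le\frac14$. On this layer $\Psi_e$ is affine, which proves the claim.

### B.2 Small Penalties Imply Small Violation

**Lemma 9.** *For all convex $f$ and all $h_1,h_2\in(0,1]$,*
$$\mathcal V(\rho^-,\rho^+)\lesssim h_1M_1(f)+h_1^{-2}\Pi_1(f)+h_2M_2(f)+h_2^{-5}\Pi_2(f).$$

*Proof.* **Step 1: the equations.** Fix $z\in[-5,5]^k$ and a sign, and write $F=F_z^\pm$. Consider the left cell, the right cell, and the trapezoids with $0\le i\le N+1$. Let $\eta=\eta^\pm(z)$ be the largest value of $F-\mathsf T_PF$ on $P\cap R$, over these cells.

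By Lemma 8(a), the function $F-\mathsf T_{P_{00}}F$ is $2\mu^\pm(z)$-Lipschitz on $R$. Hence each $F-\mathsf T_PF$ is $4\mu^\pm(z)$-Lipschitz there, and Lemma 8(b) gives

$$\eta^\pm(z)\lesssim h_1\mu^\pm(z)+h_1^{-2}\pi^\pm(z). \tag{3}$$

Let $(a_{ij},b_{ij})$ be the gradient of $\mathsf T_{P_{ij}}F$, where $P_{i,-1}$ and $P_{i,J}$ denote the left and right cells. The tangents of two adjacent cells differ by at most $\eta$ on their common edge. Applied to horizontal edges, this gives $|a_{ij}-a_{0j}|\lesssim\eta$. Applied to column edges, with $\nu_j=a_{0j}-a_{0,j-1}$, it then gives
$$\big|b_{ij}-b_{i,j-1}+\nu_j\,(\xi_j(i+1)-\xi_j(i))\big|\lesssim\eta .$$

Sum over $0\le j\le J$. The difference $b_*=b_{i,J}-b_{i,-1}$ does not depend on $i$. Since $\kappa(i+1)-\kappa(i)=i$ and $\nu_{2e}=\rho^\pm_e(z)$, we obtain
$$\Big|b_*+i(\nu_J-\nu_0)+\sum_e\rho^\pm_e(z)\,(\alpha_e(i+1)-\alpha_e(i))\Big|\lesssim\eta,\qquad 0\le i\le N+1 .$$

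The cases $i=0$ and $i=1$ show that $|b_*|+|\nu_J-\nu_0|\lesssim\eta$. Taking partial sums over $i$ now yields

$$\|A^\pm\rho^\pm(z)\|_1\lesssim\eta^\pm(z). \tag{4}$$

We also record a consequence of the definition of $\eta$. With $\Delta_eF=F(8e-1,0)-2F(8e,0)+F(8e+1,0)$,

$$|\Delta_eF_z^\pm-\rho_e^\pm(z)|\le2\eta^\pm(z). \tag{5}$$

**Step 2: the shifts.** We may subtract $\mathsf T_0f$ from $f$. By Lemma 8(a), $f$ is then $2M_2$-Lipschitz on $\Omega_0$, where $M_2=M_2(f)$.

Fix $z\in Z$ and $e\in[N]$, and view $G=f\circ\Psi_e$ as a function of $(x,y)\in[8e-1,8e+1]\times[-H,H]$. On this rectangle $\varphi_e\circ\Psi_e=1$, and the pieces $E_i$ cut it into five trapezoids. Let $\pi_e(z)$ be the sum of the integrals of $G-\mathsf T_iG$ over them. Then $\sum_e\int_Z\pi_e\le\Pi_2(f)$.

On the $i$-th trapezoid, write $\mathsf T_iG=u(x)+(y-y_i)v(x)$. Integration by parts in $y'$ shows that $u$ and $v$ have Lipschitz constants $\lesssim M_2$. Lemma 8(b), with $h=h_2^2$, gives $0\le G-\mathsf T_iG\le\eta'$ for some
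$$\eta'\lesssim h_2^2M_2+h_2^{-4}\pi_e(z).$$

Let $x'<x''$ have midpoint $x$. By convexity,
$$2G(x,y_i)\le G(x',y_i\mp\tfrac12)+G(x'',y_i\pm\tfrac12).$$
Moreover, $G(\cdot,y_i\pm\frac12)\le G(\cdot,y_i)\pm\frac12v+\eta'$. Using both signs, we get
$$|v(x'')-v(x')|\le2\big[G(x',y_i)-2G(x,y_i)+G(x'',y_i)\big]+4\eta' .$$

The bracket is at most $(x''-x')/2$ times the increase in slope of the convex function $G(\cdot,y_i)$ on $(x',x'')$. Split any subinterval of $[8e-1,8e+1]$ into $\lceil1/h_2\rceil$ equal parts and add these inequalities. The increases in slope sum to $\lesssim M_2$, so
$$\sup v-\inf v\lesssim h_2M_2+\eta'/h_2\lesssim h_2M_2+h_2^{-5}\pi_e(z).$$

The height of the trapezoid is affine in $x$. Up to an error of the order just displayed, the increment of $G$ from its bottom side to its top side is therefore affine in $x$. Add the five increments and take a second difference in $x$. This gives

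$$|\Delta_eF^+_{z+t_e}-\Delta_eF^-_z|\lesssim h_2M_2+h_2^{-5}\pi_e(z). \tag{6}$$

Since $Z+t_e\subset[-5,5]^k$, combining (3)–(6) and integrating over $Z$ proves the lemma. ∎

### B.3 Realizing a Profitable Solution

**Lemma 10.** *Suppose that the program is $\gamma$-profitable. For every $0<\tau\le N^{-C}$, there is a convex $f$ with Lipschitz constant $\lesssim1$ such that*
$$\mathrm{Cost}(f)+\gamma\tau\lesssim\tau^2,\quad M_1(f)\lesssim\tau,\quad\Pi_1(f)\lesssim\tau^2,\quad M_2(f)\lesssim1,\quad\Pi_2(f)=0 .$$

*Proof.* **Step 1: the meshes.** Let $\sigma^\pm$ satisfy (1). Define

$$
\begin{aligned}
U^\pm(z,x,r)={}&4N\big[(x-\xi_0)_++(x-\xi_J)_+\big]+\sum_{j\text{ odd}}(x-\xi_j)_+\\
&+\sum_e\sigma_e^\pm(z)\Big[(x-\xi_{2e})_+-\tfrac12(x-\xi_{2e-1})_+-\tfrac12(x-\xi_{2e+1})_+\Big].
\end{aligned}
$$

Fix $z$. This function vanishes on the left cell. It is affine on the right cell, because the terms in $\kappa$ cancel and $\sum_e\sigma_e^\pm\alpha_e\equiv0$. Between columns $j$ and $j+1$, it is an affine function of $x$ plus
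$$4N\kappa(r)-\sum_{2e\le j}\sigma^\pm_e(z)\alpha_e(r).$$
This expression is convex in $r$, since the slope of $\alpha_e$ jumps by at most $4$, and only at integers $r\ge2$. The coefficient of each $(x-\xi_j)_+$ is non-negative, since $0\le\sigma_e^\pm\le1$. Thus $U^\pm(z,\cdot,\cdot)$ is continuous, affine on each cell, and convex across each edge. It is therefore convex.

For $r\le1$, the function $U^\pm$ does not depend on $r$, and the bracket multiplying $\sigma_e^\pm$ equals $-\frac12(4-|x-8e|)_+$. Consequently,

$$U^+(z+t_e,x,0)=U^-(z,x,0)\qquad\text{if }|x-8e|\le4. \tag{7}$$

With $K=18kN^2$, set
$$\phi^\pm(z,x,r)=\tfrac12|z|^2+\tau U^\pm(z,x,r)+K\tau^2\big(x^2+(r-1)_+^2\big).$$

The brackets multiplying the $\sigma^\pm_e$ are bounded by $3$, and so are their first derivatives. For $\tau\le N^{-C}$, the distributional Hessian of $\phi^\pm$ thus has the following properties:

- its $zz$ block is at least $\frac12I$;
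- its mixed entries are bounded by $3N\tau$, and its $zr$ entries vanish for $r\le1$;
- its $(x,r)$ block is at least $2K\tau^2\operatorname{diag}(1,\mathbf 1_{r>1})$.

By a Schur complement, $\phi^\pm$ is jointly convex. We may also assume that $\phi^\pm-\frac12|z|^2$ and its first derivatives are bounded by $1$ for $|x|\le X+2$ and $|r|\le3H$. Note that $\phi^\pm(z,x,r)=\phi^\pm(z,x,0)$ for $r\le1$.

**Step 2: the ribbons.** Let $\theta$ be $(s_e+1)/2$ truncated to $[0,1]$. On $\Omega$, define
$$f_e(z,x,y)=\phi^-(z-\theta t_e,x,0)+\lambda_e(z)+\max(|s_e|,1).$$

On each of the regions $s_e\le-1$, $|s_e|\le1$ and $s_e\ge1$, this is given by a convex formula. Subtracting the lower formula from the middle one gives
$$\phi^-\big(z-\tfrac{s_e+1}2t_e,x,0\big)-\phi^-(z,x,0)+(s_e+1).$$
Near the interface $s_e=-1$, this has the sign of $s_e+1$, because $|t_e\cdot\nabla_z\phi^-|<1$. Likewise, the middle formula minus the upper one has the sign of $1-s_e$ near $s_e=1$. Near each interface, $f_e$ is thus the maximum of two convex functions. Hence $f_e$ is convex on $\Omega$.

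Direct estimates give $\big|f_e-\frac12|z|^2-|y|\big|\le3$ on $\Omega$. Using (7) and the identity $\frac12|z-t_e|^2+2\lambda_e(z)=\frac12|z|^2$, we also have

$$f_e=\phi^\pm(z,x,0)\pm y\qquad\text{if }\pm s_e\ge1\text{ and }|x-8e|\le4. \tag{8}$$

**Step 3: gluing.** Define on $\Omega$

$$f=\max\Big\{\phi^+(z,x,y-H)+2y,\ \ \phi^-(z,x,-y-H)-2y,\ \ \max_e\,\big(f_e+L_e(x)\big)\Big\}.$$

This function is convex, with Lipschitz constant $\lesssim1$, and it extends to $\mathbb R^d$ with these properties. In particular, $M_2(f)\lesssim1$.

Since $L_e\le(X+2)^2$, the term containing $\phi^\pm$ attains the maximum when $\pm y\ge H-2$. On the support of $\varphi$, the slice $F_z^\pm$ therefore equals $\phi^\pm(z,\cdot,\cdot)$ up to an affine function. This gives $M_1(f)\lesssim\tau$. As $U^\pm$ is affine on the cells, it also gives $\Pi_1(f)\lesssim\tau^2$ and $\rho_e^-=\tau\sigma_e^-+8K\tau^2$. The bound on the cost follows.

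Now let $|x-8e|\le2$ and $|y|\le H+1$. For $e'\neq e$ we have $L_e-L_{e'}\ge32$, so the inner maximum is attained at $e$. Where $|s_e|\le1$, we have $f=f_e+L_e$, because $L_e\geq32$. Where $\pm s_e\ge1$, equation (8) gives
$$f=\phi^\pm(z,x,0)+\max\big(2|y|,\ |y|+L_e(x)\big).$$

It follows that $f\circ\Psi_e$ is affine in $y$ on $E_1$, $E_2$, $E_4$ and $E_5$, for $|y|\le H+1$. On $E_3$ we have $\theta\circ\Psi_e=\vartheta$. The first term of $f_e\circ\Psi_e$ is then constant in $y$, and the others are affine. Hence $\Pi_2(f)=0$. ∎

### B.4 Conclusion of the Proof

Let $Q=N^C$, with $C$ an integer, dominate all the constants in Lemmas 9 and 10. Put $h=\gamma/(32Q^2)$ and

$$\mathcal L=\mathrm{Cost}+4Q\big(hM_1+h^{-2}\Pi_1+h^4M_2+h^{-20}\Pi_2\big).$$

If the program is unprofitable, Lemma 9 with $h_1=h$ and $h_2=h^4$ shows that $\mathcal L(f)\ge0$ for all convex $f$.

If it is $\gamma$-profitable, Lemma 10 with $\tau=h^3$ gives a convex $Q$-Lipschitz $f$ such that
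$$\mathcal L(f)\le-\gamma h^3+Qh^6+12Q^2h^4\le-h^4 .$$

The functional $h^{20}\mathcal L$ is a combination of our five functionals with coefficients at most $4Q$. Its density is therefore $N^C$-tame. Rescaling $\Omega$ into the interior of $\mathcal X$ and normalizing $f$ change all bounds by factors of at most $N^C$. This proves Theorem 6. ∎

## Appendix C. Proofs of the Main Results

### C.1 From Linear Functionals to the Three Problems

**Lemma 11.** *Let $g$ be $Q$-tame, supported in the interior of $\mathcal X$ and orthogonal to affine functions, and let $\varepsilon_0\in(0,1)$. Consider the two cases:*

*(i) $\int fg\ge0$ for all convex $f$;*

*(ii) $\int fg\le-\varepsilon_0$ for some convex 1-Lipschitz $f$.*

*For each of* Reg, Ord *and* Rev*, one can compute in time $\mathrm{poly}(Q,\log(1/\varepsilon_0))$ an $m$-smooth instance and a threshold, such that comparing the value with the threshold, at accuracy $\varepsilon_0^2Q^{-C}$, distinguishes (i) from (ii).*

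*Proof.* We multiply $g$ and $\varepsilon_0$ by $Q^{-C}$, so that $\|g\|_{C^m}$ is smaller than any constant needed below. In case (ii) we may assume that $f(0)=0$, so that $|f|\le d$ on $\mathcal X$.

The three values are Lipschitz functions of the data on sets that are bounded in sup norm. It is therefore enough to construct tame data. By Section 2.4, we can then replace them by polynomials, adding a negligible constant and normalizing in the case of densities.

*Regression.* In case (i), $\mathrm{Reg}(-g)=\|g\|_{L^2}^2$. In case (ii), the test function $\varepsilon_0f/d^2$ shows that $\mathrm{Reg}(-g)\le\|g\|_{L^2}^2-\varepsilon_0^2/d^2$.

*Convex order.* We have $\mathrm{Ord}(1+g)=0$ in case (i), and $\mathrm{Ord}(1+g)\ge\varepsilon_0$ in case (ii).

*Revenue.* We perturb a density for which many mechanisms are optimal, and analyze it along rays as in Armstrong (1996). Liu et al. (2026) also perturb a prior with tied optimal prices, in a discrete setting.

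Fix a tame non-increasing function $S$, equal to $1$ near $0$ and to $0$ on $[0.9,\infty)$, with $S'<0$ on $[0.1,0.8]$, such that $sS(s)$ attains its maximum $R_0$ exactly on $[0.4,0.8]$. For example, take $\varrho(0)/\varrho(s)$ times a cutoff that decreases on $[0.8,0.9]$, where $\varrho(s)=s$ for $s\ge0.4$ and $\varrho'$ is a smooth step from $0$ to $1$ on $[0.05,0.4]$.

Write $x=s\theta$ with $s=\sum_ix_i$, and let
$$p_0(x)=-(d-1)!\,S'(s)/s^{d-1}.$$
Under $p_0$, the direction $\theta$ is uniform on the simplex and independent of $s$, whose survival function is $S$.

Let $u$ be feasible. On each ray, $u(s\theta)=\int(s-r)_+\,d\nu_\theta(r)$ for a non-negative measure $\nu_\theta$ of mass at most $1$. The payment $x\cdot\nabla u-u$ equals $\int_{r\le s}r\,d\nu_\theta(r)$ almost everywhere. Hence, for a constant $c_1>0$,

$$\int(x\cdot\nabla u-u)\,p_0=\mathbb E_\theta\int rS(r)\,d\nu_\theta(r)\le R_0-c_1\,\mathbb E_\theta\, u(0.2\,\theta). \tag{9}$$

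After a fixed homothety and translation, $g$ is supported in the part of the open orthant where $|s-0.6|\le0.05$. The function $\tilde g(x)=-\int_1^7\lambda^dg(\lambda x)\,d\lambda$ satisfies $(d+1)\tilde g+x\cdot\nabla\tilde g=g$ for $s\geq0.1$.

Let $\chi_1$ be a smooth step from $0$ to $1$ on $[0.1,0.2]$, and put $p_1=\chi_1(s)\tilde g$. This function is supported in the open orthant, within $0.1\le s\le0.65$, where $p_0$ is bounded below. Thus $p=p_0+p_1\ge0$. We may ignore its normalization, since Rev is homogeneous. Integration by parts gives

$$\int(x\cdot\nabla u-u)\,p_1=-\int ug-\int u\,s\,\chi_1'(s)\,\tilde g. \tag{10}$$

Since $u$ is non-negative and non-decreasing along rays, the last integral is at most $C\|g\|_\infty\mathbb E_\theta u(0.2\,\theta)$ in absolute value. In case (i), equations (9) and (10) therefore give $\mathrm{Rev}(p)\le R_0$.

In case (ii), consider the feasible function
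$$u=\max\Big\{0,\ \ s-0.6,\ \ \tfrac12(s-0.6)+0.05+\frac f{40d}\Big\}.$$
It vanishes for $s\le0.4$ and equals $s-0.6$ for $s\ge0.8$. Each $\nu_\theta$ is thus a probability measure on $[0.4,0.8]$, and the revenue under $p_0$ is $R_0$. On the support of $g$, the third term attains the maximum. As $g$ is orthogonal to affine functions, (10) gives $\mathrm{Rev}(p)\ge R_0+\varepsilon_0/(40d)$. ∎

### C.2 Proofs of Theorems 1 and 2

In both proofs, we round $\gamma$ down to a power of two, and pad the shift program so that $\gamma\ge2^{-N}$.

**Theorem 1.** Fix a language decidable in time $2^{O(n)}$. Apply Lemma 4(i), Lemma 5 and Theorem 6, with $k=1$. We obtain in polynomial time a $\mathrm{poly}(n)$-tame function of three variables. It is in case (ii) of Lemma 11, with $\varepsilon_0=2^{-O(n)}$, if the word is in the language, and in case (i) otherwise. For $d>3$, multiply it by a fixed compactly supported tame probability density in the remaining variables. This preserves both cases.

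Lemma 11 now gives an $m$-smooth instance with $\mathsf L=\mathrm{poly}(n)$. For large $n$, accuracy $\varepsilon=2^{-C_1n}$ is sufficient, where $C_1$ depends only on the language. Every language in EXP reduces to such a language by padding, which proves (i).

For (ii), use the time hierarchy theorem to choose the language outside $\mathrm{DTIME}(2^n)$, and let $c=1/(2C_1)$. An algorithm as in the statement would decide this language in time $\mathrm{poly}(n)\,2^{n/2}$, a contradiction. ∎

**Theorem 2.** Let $k=d-2$, and consider a formula with $v$ variables. Lemmas 4(ii) and 5 produce shift programs of size $2^{o(v)}$. All are unprofitable if the formula is unsatisfiable. Otherwise, one of them is $\gamma$-profitable, with $\gamma\ge2^{-(20+o(1))v/k}$.

Theorem 6 and Lemma 11 turn them into $m$-smooth instances in time $2^{o(v)}$. The required accuracy is $\gamma^{48}2^{-o(v)}$, so $\varepsilon=2^{-\lceil1000v/k\rceil}$ suffices for large $v$.

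Since $d/k\le3$, an algorithm with running time $O(\mathsf L^a\varepsilon^{-cd})$ would decide satisfiability in time $2^{(3000c+o(1))v}$. This contradicts ETH when $c<c_0/3000$. The reduction is deterministic, so after error reduction the same argument applies to randomized algorithms. ∎

### C.3 Proof of Proposition 3

Consider a grid of mesh $h$. The restrictions of convex functions to this grid are described by $O(h^{-2d})$ linear inequalities on values and subgradients. Bounds on the gradient and the normalization $f(0)=0$ can be added as linear constraints. We write $\bar f$ for the piecewise constant function given by the grid values of $f$.

For Ord and Rev, feasible functions are 1-Lipschitz. After an integration by parts, the objective is the integral of the unknown function against a measure of total variation $O(B)$. Replacing $f$ by $\bar f$ gives a linear program whose value is correct within $O(Bh)$.

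For Reg, we rescale so that $\|g\|_{C^1}\le1$. Let $v_h$ be the minimum of $\|\bar f-\bar g\|^2_{L^2}$ over convex $f$, which is the value of a convex quadratic program. Let $\eta$ be a multiple of $h$ of order $\sqrt h$, and let $\mathcal X_\eta=[\eta,1-\eta]^d$. For $x\in\mathcal X_\eta$ and $\|x'-x\|_1\le\eta$, convexity gives

$$|f(x')-f(x)|\le\frac{\|x'-x\|_1}\eta\,\max_{i,\pm}|f(x\pm\eta \mathbf e_i)-f(x)|, \tag{11}$$

where $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis.

First, let $f$ be a discrete minimizer, so that $\|\bar f\|_{L^2}=O(1)$. Applying (11) at grid points $x$ gives $\|f-\bar f\|_{L^2(\mathcal X_\eta)}=O(h/\eta)$. Composing $f$ with the homothety from $\mathcal X$ onto $\mathcal X_\eta$ then shows that $\mathrm{Reg}(g)\le v_h+O(\sqrt h)$.

Conversely, let $f$ be a near-minimizer of the continuous problem, so that $\|f\|_{L^2}=O(1)$. Compose it with the same homothety and sample it on the grid. Apply (11) with $x\in\mathcal X_\eta$ arbitrary and $x'$ the corresponding sample point. This shows that the sampling error in $L^2$ is $O(h/\eta)$, so $v_h\le\mathrm{Reg}(g)+O(\sqrt h)$.

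In all cases, it suffices to take $h$ of the order of a fixed power of $\varepsilon/B$. Linear and convex quadratic programs are solvable in polynomial time, which concludes the proof. ∎
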